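# Momentum Versus Basis Refresh in Rotation-based Matrix Optimizers: Tight Bounds for SOAP and Conda

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Li and Lin (2026) proved a $K^{-1/4}$ nuclear-norm rate for SOAP and Conda that allows arbitrary gradient-dependent rotations, but takes the momentum parameter $\theta$ to one as $K$ grows. We determine how far this requirement can be relaxed. Let $W=1/(1-\theta)$, and suppose the basis is recomputed exactly every $T$ steps and used after a delay of $d$ steps. For $m\times n$ parameters with $2\le m\le n$ and $n\ge4$, the worst-case error of both methods at the best constant step size is

$$
\Theta\left(\sqrt m\left[\sqrt[4]{\frac{\sigma^2L\Delta}{K}}+\min\left\{\sigma\,\frac{\theta^d\sqrt W}{W+T},\ \sqrt{L\Delta}\right\}\right]\right).
$$

Here $L$, $\Delta$ and $\sigma^2$ bound the smoothness, initial gap and noise variance. The formula holds for large $K$, a stabilizer of order $\sigma^2/m$, momentum no larger than in that work, and a second-moment parameter with $1-\beta$ between $1/K$ and a problem-dependent multiple of $K^{-1/2}$. In this regime, constant momentum with bounded delay attains the $K^{-1/4}$ rate exactly when $T=\Omega(K^{1/4})$. The lower bound for Conda uses convex objectives and additive i.i.d. Gaussian noise, while that for SOAP uses a history-dependent oracle. For each fixed momentum and stabilizer, we also construct one convex Gaussian problem on which Conda diverges with high probability for every $\beta$, once the step size is small enough.

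## 1 Introduction

SOAP (Vyas et al., 2025) and Conda (Wang et al., 2025) run Adam in an orthogonal basis estimated from the stochastic gradients. How often to recompute the basis is usually treated as a question of cost, with a more recent basis presumed better. Practice varies widely. Wang et al. (2025) refresh every 2,000 steps, whereas Khona et al. (2026) recommend refreshing at every step and including the current gradient.

The convergence theorem of Sun, Li and Lin (2026) does not distinguish these choices. It takes $1-\theta$ of order $K^{-1/2}$, which makes the momentum noise so small that its correlation with the basis is harmless. For Adam this choice is unnecessary, since constant momentum works when $\beta$ is close to one (Défossez et al., 2022; Zhang et al., 2022). One might expect the same improvement for SOAP and Conda.

We show that whether it is possible depends on the refresh schedule. A recently computed basis can be correlated with noise still stored in the momentum. Coordinate-wise scaling then turns that noise into a systematic drift, even for symmetric noise and $\beta$ close to one. We find the exact order of this drift.

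### 1.1 Contributions

All our bounds involve the quantity

$$
\mu=\frac{\theta^d\sqrt W}{W+T},\qquad W=\frac1{1-\theta},\qquad 0^0=1. \tag{1}
$$

1. For arbitrary rotations with period $T$ and delay $d$, we prove the rate $O\big(\sqrt m\,[(\sigma^2L\Delta/K)^{1/4}+\sigma\mu]\big)$. It holds for $\varepsilon\asymp\sigma^2/m$, $\beta$ sufficiently close to one, and any momentum up to that of Sun, Li and Lin. Gradients need not be bounded (Theorem 1).

2. We prove that the term $\sqrt m\,\sigma\mu$ is attained by Conda and SOAP with their own bases, unless the step size or horizon is too small. For Conda with $\varepsilon\asymp\sigma^2/m$, additive Gaussian noise suffices (Theorem 2). With bounded history-dependent noise, the bound holds for both methods and every $\varepsilon\le\sigma^2/m$ (Theorem 4).

3. Whenever $\mu>0$, we construct a fixed smooth convex problem with Gaussian noise on which Conda diverges with high probability, for every $\beta$ and all sufficiently small step sizes. Dimension $2\times4$ is enough (Theorem 3).

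4. Combining the bounds gives the formula in the abstract (Theorem 5). In its parameter range, the choice $1-\theta\asymp K^{-1/2}$ cannot be relaxed for Conda with per-step refresh.

### 1.2 Problem Settings, Notations, and Assumptions

We minimize $f:\mathbb R^{m\times n}\to\mathbb R$, where $2\le m\le n$ and $n\ge4$. Let $\mathcal F_k$ be the history through the $k$-th stochastic gradient $G_k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. We use the assumptions of Sun, Li and Lin (2026).

**Assumption 1.** $\|\nabla f(X)-\nabla f(Y)\|_F\le L\|X-Y\|_F$ for all $X,Y$.

**Assumption 2.** $\mathbb E_{k-1}G_k=\nabla f(X_k)$.

**Assumption 3.** $\mathbb E_{k-1}\|G_k-\nabla f(X_k)\|_F^2\le\sigma^2$.

Fix $L,\sigma,\Delta>0$. An *instance* is an objective, an oracle and a deterministic $X_1$ satisfying these assumptions and $f(X_1)-\inf f\le\Delta$. Define

$$
\mathcal E_K=\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(X_k)\|_*,\qquad
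\lambda=\sqrt{\frac{L\Delta}{K\sigma^2}},\qquad
\nu=\sigma\sqrt\lambda=\sqrt[4]{\frac{\sigma^2L\Delta}{K}} .
$$

When $\lambda\le1$, the momentum of Sun, Li and Lin is $W=1/\lambda$. We write the stabilizer as $\varepsilon=\delta^2=\tau\sigma^2/m$ with $\tau\in(0,1]$, which has the same order as theirs when $m\asymp n$.

In the algorithm, squares, roots and divisions are entrywise. We write $\|Y\|_{L^2}=(\mathbb E\|Y\|_F^2)^{1/2}$, and $\operatorname{clip}_b$ for projection onto $[-b,b]$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants.

### 1.3 Related Work

Li and Lin (2026) analyzed SOAP with rotations that do not depend on the current gradient. Sun, Li and Lin (2026) removed this restriction and improved the dimension factor. Neither bound depends on $T$ or $d$. General oracle lower bounds (Arjevani et al., 2023; Hübler et al., 2026) vanish as $K\to\infty$ and do not describe the error floor studied here.

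Correlation between Adam's numerator and denominator is a known source of failure (Reddi et al., 2018; Kim, 2026), and delaying the denominator is a known remedy (Zhou et al., 2019; Savarese et al., 2021). On a fixed problem, that effect disappears as $\beta\to1$ under standard assumptions (Zhang et al., 2022). The effect in Theorem 3 persists.

The closest results concern low-rank methods. He et al. (2025) showed that noise can make GaLore discard the gradient. Wei et al. (2026) showed that same-sample scaling makes Fira diverge, for every refresh period. They also proved convergence of a modified method with arbitrary gradient-dependent bases and constant momentum, assuming bounded stochastic gradients and a period of order $\sqrt K$. Our results concern full-rank rotations and give matching bounds, with a threshold period of order $K^{1/4}$. We know of no earlier tight bound in $(\theta,T,d)$ for these methods.

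## 2 Rotation-based Matrix Optimizers with Periodic Refresh

For integers $T\ge1$ and $d\ge0$, let

$$
r(k)=T\left\lfloor (k-d)_+/T\right\rfloor .
$$

This is the time at which the basis used in step $k$ was computed. A *rotation rule* supplies $\mathcal F_r$-measurable orthogonal matrices $P^{(r)},Q^{(r)}$ for $r=0,T,2T,\dots$

> **Algorithm 1** (Generalized SOAP with period $T$ and delay $d$)
>
> Parameters: $\eta>0$, $\theta\in[0,1)$, $\beta\in(0,1)$, $\varepsilon>0$. Set $M_0=V_0=0$. For $k=1,\dots,K$:
>
> 1. Draw $G_k$ and set $M_k=\theta M_{k-1}+(1-\theta)G_k$.
> 2. Set $P_k=P^{(r(k))}$ and $Q_k=Q^{(r(k))}$.
> 3. Set $V_k=\beta V_{k-1}+(1-\beta)(P_k^\top G_kQ_k)^2$.
> 4. Set $X_{k+1}=X_k-\eta P_k\dfrac{P_k^\top M_kQ_k}{\sqrt{V_k+\varepsilon}}Q_k^\top$.

The case $T=1$, $d=0$ is the generalized SOAP of Sun, Li and Lin. Both rules below start from identity rotations and order vectors by decreasing eigenvalue. Signs and tie-breaking do not affect our results.

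### 2.1 SOAP

The matrices $P^{(r)}$ and $Q^{(r)}$ are eigenbases of

$$
\mathbf L_r=(1-\beta)\sum_{t\le r}\beta^{r-t}G_tG_t^\top,\qquad
\mathbf R_r=(1-\beta)\sum_{t\le r}\beta^{r-t}G_t^\top G_t .
$$

The original method has $d=1$.

### 2.2 Conda

The matrix $P^{(r)}$ consists of the left singular vectors of $M_r$, and $Q^{(r)}=I$. The original method has $d=0$. Sun, Li and Lin state it with $T=1$.

## 3 Tight Convergence Analysis

### 3.1 Bounding the Normalized Rotated Gradient

For a sufficiently small absolute constant $c_0\le1/4$, consider the conditions

$$
K\lambda\ge1,\qquad W\le\frac1\lambda,\qquad 1-\beta\le\frac{c_0\lambda\varepsilon}{\sigma^2+L\Delta}. \tag{2}
$$

Denote

$$
\mathcal S=\frac1K\sum_{k=1}^K\mathbb E\left\|\frac{P_k^\top\nabla f(X_k)Q_k}{\sqrt[4]{V_k+\varepsilon}}\right\|_F^2 .
$$

**Lemma 1.** *Suppose that (2) holds and $\eta=c_0\lambda\delta/L$. For every instance and rotation rule, $\delta\mathcal S\lesssim(\nu+\sigma\mu)^2$.*

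The proof splits the momentum noise at time $r(k)$. Later noise is nearly uncorrelated with the preconditioner. Earlier noise has size $\theta^{k-r(k)}\sigma/\sqrt W$, whose average over a period is of order $\sigma\mu$. A direct use of Cauchy–Schwarz gives the root mean square instead, losing a factor $\sqrt{T/W}$ for long periods. We avoid this loss by charging the error just after a refresh to the descent later in the same period.

To pass to the nuclear norm, we use the row half of an existing trace bound.

**Lemma 2** (Sun, Li and Lin, 2026, Lemma 3). *If $\lambda\le1$, then on every instance there are random diagonal matrices $B_k$ with $(B_k)_{ii}\ge\max_j\sqrt{V_{k,i,j}+\varepsilon}$ and*

$$
\frac1K\sum_{k=1}^K\mathbb E\operatorname{tr}B_k\le\sqrt{2m}\,\sigma+m\delta+4\mathcal S .
$$

**Theorem 1.** *Suppose that (2) holds and $\eta=c_0\lambda\delta/L$. For every instance and rotation rule,*

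$$
\mathcal E_K\lesssim\sqrt{m/\tau}\,(\nu+\sigma\mu).
$$

Identity rotations are admissible for every $T$, so the second term vanishes for Adam. At $W=1/\lambda$ we have $\sigma\mu\le\nu$, which recovers the known $K^{-1/4}$ rate.

### 3.2 Transverse Drift

The lower bounds come from a planar system in which the noise is perpendicular to the gradient. Let $q=\min\{\lfloor m/2\rfloor,\lfloor n/4\rfloor\}\ge m/7$. For $z\in\mathbb C$, put

$$
[z]=\begin{pmatrix}\operatorname{Re}z\,I_q&-\operatorname{Im}z\,I_q\\ \operatorname{Im}z\,I_q&\operatorname{Re}z\,I_q\end{pmatrix},
$$

so that $[z][w]=[zw]$ and $[z]^\top=[\bar z]$. For $2q\times2q$ matrices $Z,Y$, let $(Z\mid Y)$ be their horizontal concatenation, padded with zeros to size $m\times n$. Define $x(X)=\langle([\mathrm i]\mid0),X\rangle/(2q)$ and $x_k=x(X_k)$.

In the *ideal run*, $X_1=0$ and $G_k=\sigma_0([s_k+\mathrm iy_k]\mid0)$, where $s_k$ is noise and $y_k$ is signal. On the first $2q$ coordinates, $(P_k,Q_k)$ is either $([e^{\mathrm i\phi_k}],I)$ or $(I,[e^{-\mathrm i\phi_k}])$. It is the identity elsewhere.

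Let $\bar s_k,\bar y_k$ be the $\theta$-moving averages of $s_k,y_k$. Let $v_k,v_k'$ be the $\beta$-moving averages of the squared real and imaginary parts of $e^{-\mathrm i\phi_k}(s_k+\mathrm iy_k)$. All averages start from zero. Put $\varepsilon_0=\varepsilon/\sigma_0^2$, $h_k=(v_k+\varepsilon_0)^{-1/2}$ and $h_k'=(v_k'+\varepsilon_0)^{-1/2}$. The imaginary part of the update is

$$
\frac{x_{k+1}-x_k}{\eta}
=\bar s_k\sin\phi_k\cos\phi_k\,(h_k'-h_k)-\bar y_k\,(h_k\sin^2\phi_k+h_k'\cos^2\phi_k). \tag{3}
$$

For small angles and signal, $h_k'$ typically exceeds $h_k$. The first term therefore has a preferred sign when $\phi_k$ follows the sign of $\bar s_k$. We set $\phi_k=\varphi_{r(k)}$ with $\varphi_0=0$, and consider two cases.

**Case G.** The $s_k$ are independent standard Gaussians, $\sigma_0^2=\varepsilon/2$, and for $r\ge1$,

$$
\varphi_r=\frac12\arctan\frac{8tz}{3(t^2+z^2)},\qquad t=1-\theta^r,\quad z=\sqrt W\,\bar s_r. \tag{4}
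$$

**Case R.** The $s_k$ are independent uniform signs and $\sigma_0^2=\sigma^2/(2m)$. We take $\varphi_1=0$ and $\varphi_r=\operatorname{sign}(\bar s_r)\arctan\frac12$ for $r\ge2$, with $\operatorname{sign}0=1$.

In both cases $\varepsilon_0\le2$, $2q\sigma_0^2\le\sigma^2/2$, $|\tan\varphi_r|\le1/2$ and $\varphi_r\bar s_r\ge0$. We need the horizon conditions

$$
(1-\beta)K\ge1,\qquad K\ge16(T+d+W),\qquad K\mu^2\ge\ln K. \tag{5}
$$

The first excludes the limit $\beta\to1$ at fixed $K$, in which $V_k\to0$ and Algorithm 1 becomes momentum SGD.

**Lemma 3.** *There is an absolute constant $c_1\in(0,1/10]$ with the following property. Suppose that (5) holds and $|y_k|\le b:=c_1\mu$ for all $k$. In Case R, suppose also that $y_k=0$ whenever $r(k)<2$. Then, for $K/2\le k\le K$,*

$$
\mathbb Ex_k\gtrsim\eta\mu K,\qquad \mathbb P(x_k\ge c\,\eta\mu K)\ge c .
$$

Now take the convex, $L$-smooth objective

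$$
f_0(X)=2q\,\psi(x(X)),\qquad \psi'(x)=\operatorname{clip}_{b\sigma_0}(Lx),\qquad\psi(0)=0. \tag{6}
$$

Its gradient is $\psi'(x(X))([\mathrm i]\mid0)$, so $y_k=\psi'(x_k)/\sigma_0$. By (3), $x_k$ remains zero until a nonzero angle has been used, so Lemma 3 applies. Since $\|\nabla f_0\|_*=2q|\psi'|$, the ideal run satisfies

$$
\mathcal E_K\gtrsim m\mu\min\{\sigma_0,L\eta K\}. \tag{7}
$$

It remains to make the actual algorithms choose these angles.

### 3.3 Lower Bounds for the Algorithms' Own Bases

#### 3.3.1 Conda

**Theorem 2.** *Suppose that (5) holds. For every $\eta>0$ there is a convex instance with oracle $G_k=\nabla f(X_k)+s_kA$, where $A$ is fixed and the $s_k$ are independent standard Gaussians, on which Conda satisfies*

$$
\mathcal E_K\gtrsim\mu\min\{\sqrt{\tau m}\,\sigma,\ mL\eta K\}.
$$

**Design of the Hard Instance.** The product $[z][z]^\top$ is a multiple of the identity. The second block of the momentum therefore determines its left singular vectors, however small that block is. Let $\Lambda$ be a $q\times q$ diagonal matrix with strictly decreasing entries in $[1,\sqrt2]$, and put

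$$
Y(t,z)=\begin{pmatrix}2t\Lambda&2z\Lambda\\ z\Lambda&t\Lambda\end{pmatrix},\qquad
U=(0\mid Y(1,0)),\qquad A=(\sigma_0I\mid\rho\sqrt W\,Y(0,1)). \tag{8}
$$

A gradient component $\rho U$, together with the noise $s_kA$, makes the second block of $M_r$ equal to $\rho Y(1-\theta^r,\sqrt W\bar s_r)$. Its singular vectors have exactly the angle (4).

The instance in Theorem 2 may depend on $K$, $\eta$ and $\beta$. The next one does not.

**Theorem 3.** *Fix $\theta,T,d$ with $\mu>0$, and fix $\tau$. There is a convex objective that attains its minimum, with an additive i.i.d. Gaussian oracle satisfying Assumptions 1–3, such that for every $\beta\in(0,1)$, Conda started at $X_1=0$ satisfies*

$$
\lim_{\eta\downarrow0}\ \mathbb P\big(f(X_k)\to+\infty\text{ as }k\to\infty\big)=1 .
$$

#### 3.3.2 SOAP

SOAP's preconditioners average over about $1/(1-\beta)$ steps. Their eigenvectors can nevertheless follow the latest noise when eigenvalues are close. Assumptions 1–3 do not exclude this.

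**Theorem 4.** *Suppose that (5) holds. For each of SOAP and Conda, every $\eta>0$ and every $\tau\in(0,1]$, there is a convex instance, started at a global minimizer, such that*

$$
\mathcal E_K\gtrsim\mu\min\{\sqrt m\,\sigma,\ mL\eta K\}.
$$

*The oracle depends on the history and satisfies $\|G_k-\nabla f(X_k)\|_F\le\sigma$ almost surely.*

**Design of the Hard Instance.** We add small centered noise to the second block in Case R. Rotating both bases equally would have no effect, so we control them separately. Two initial perturbations add in $\mathbf L_r$ and cancel in the off-diagonal block of $\mathbf R_r$. They hold the left basis fixed, while smaller later perturbations steer the right basis.

### 3.4 The Exact Rate

The term $\nu$ follows from the usual division into small and large steps (compare Drori and Shamir, 2020).

**Lemma 4.** *(a) For every $\eta$, there is a noiseless convex instance on which every rotation rule has*

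$$
\mathcal E_K\gtrsim\sqrt m\min\big\{\sqrt{L\Delta},\sqrt{\Delta\delta/(\eta K)}\big\}.
$$

*(b) If $W\le1/\lambda$, $K\lambda\ge40$ and $L\eta\ge\lambda\delta$, there is a convex instance with additive i.i.d. Gaussian noise on which SOAP and Conda have $\mathcal E_K\gtrsim\sqrt{\tau m}\,\nu$.*

**Theorem 5.** *Suppose that (2) holds, $1-\beta\ge1/K$, and $K\lambda\ge\max\{40,\ln K\}$. For all $T\ge1$ and $d\ge0$, both SOAP and Conda satisfy*

$$
\sqrt\tau\,\mathcal R\ \lesssim\ \inf_{\eta>0}\ \sup_{\text{instances}}\mathcal E_K\ \lesssim\ \frac{\mathcal R}{\sqrt\tau},
\qquad
\mathcal R=\sqrt m\left(\nu+\min\{\sigma\mu,\sqrt{L\Delta}\}\right).
$$

*For Conda, the supremum may be restricted to convex objectives with additive i.i.d. Gaussian noise of possibly singular covariance.*

Fix $m,n,L,\Delta,\sigma,\tau$ and let $K$ grow. The permitted range of $\beta$ is then nonempty, and within the range of Theorem 5 the rate is $O(K^{-1/4})$ exactly when $\mu=O(K^{-1/4})$.

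**Table 1.** Consequences of Theorem 5.

| Held fixed | Necessary and sufficient for the $K^{-1/4}$ rate |
|---|---|
| $T$ and $d$, with $d=0$ or $\theta\ge1/2$ | $1-\theta=O(K^{-1/2})$ |
| $\theta\in(0,1)$ and $d$ | $T=\Omega(K^{1/4})$ |
| $\theta\in(0,1)$ and $T$ | $d\ge\dfrac{\ln K}{4\ln(1/\theta)}-O(1)$ |

The floor is not monotone in the momentum: for $d=0$, $\mu$ is largest at $W=T$. For $\theta=0.9$ and $d=0$, per-step refresh gives $\mu\approx0.29$. The period $T=2000$ used by Wang et al. (2025) gives $\mu\approx0.0016$.

## 4 Conclusion

In the parameter range of Theorem 5, correlation between the basis and the momentum creates a worst-case error floor governed by $\theta^d\sqrt W/(W+T)$. It can be removed by a long momentum window, as in the existing analysis, by infrequent refresh, or by a logarithmic delay. Increasing $\beta$ within that range does not remove it.

**Limitations.** We analyze constant step sizes and exact decompositions without bias correction. We do not cover SOAP's QR approximation or SPlus. The bounds match for $\tau\asymp1$, although the lower bound of Theorem 4 holds for all $\tau\le1$. The SOAP lower bound uses history-dependent noise and very small eigengaps, so SOAP may behave better under i.i.d. noise or a spectral gap. These are worst-case results and do not measure the drift in neural network training.

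## A Proofs for the Upper Bound

The notation introduced in this appendix is local to it, and unmarked norms are Frobenius norms. Put

$$
g_k=\nabla f(X_k),\quad \xi_k=G_k-g_k,\quad \alpha=c_0\lambda,\quad \omega=\frac{1-\beta}{\varepsilon},\quad
\mathcal H_kY=P_k\frac{\delta\,P_k^\top YQ_k}{\sqrt{V_k+\varepsilon}}Q_k^\top .
$$

The operator $\mathcal H_k$ is self-adjoint with $0\prec\mathcal H_k\preceq I$, and $X_{k+1}=X_k-(\alpha/L)\mathcal H_kM_k$. By induction, all iterates are square integrable. Condition (2) gives $\omega(\sigma^2+L\Delta)\le c_0\lambda$. Let

$$
p_k=\|\mathcal H_kg_k\|,\qquad a_k^2=\mathbb E\langle g_k,\mathcal H_kg_k\rangle\ge\mathbb Ep_k^2,\qquad u_k=L\|X_{k+1}-X_k\|_{L^2}.
$$

Write $a,u$ for the root mean squares of $a_k,u_k$ over $k\le K$. Then $a^2=\delta\mathcal S$.

Comparing Adam's denominator with a quantity measurable at an earlier time is standard (Défossez et al., 2022). The following version requires no bound on the gradients.

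**Lemma 5.** *For $0\le s\le k$, let $\Omega_{s,k}=2\omega\sum_{t=s+1}^k(\sigma^2+\mathbb E_sp_t^2)$. Every entry $h_k$ of $\delta/\sqrt{V_k+\varepsilon}$ satisfies*

$$
\mathbb E_sh_k\ge(1-\Omega_{s,k})_+\,h_s,\qquad \operatorname{Var}(h_k\mid\mathcal F_s)\le\Omega_{s,k}\,\mathbb E_sh_k^2 .
$$

*Proof.* Work in the chosen entry, and let $G_t'$ be that entry of $P_t^\top G_tQ_t$. The quantity $\bar h=\delta/\sqrt{\beta^{k-s}V_s+\varepsilon}$ is $\mathcal F_s$-measurable and at least $\max\{h_s,h_k\}$. Put $y=h_k/\bar h\in(0,1]$. Since $V_k+\varepsilon\ge\beta^{k-t}(V_t+\varepsilon)$,

$$
1-y^2=\frac{(1-\beta)\sum_{t=s+1}^k\beta^{k-t}G_t'^2}{V_k+\varepsilon}
\le\omega\sum_{t=s+1}^k(h_tG_t')^2\le2\omega\sum_{t=s+1}^k(p_t^2+\|\xi_t\|^2).
$$

Thus $\mathbb E_sy\ge\mathbb E_sy^2\ge1-\Omega_{s,k}$, which gives the first claim. It also gives $(\mathbb E_sy)^2\ge(1-\Omega_{s,k})\mathbb E_sy^2$, which is the second. ∎

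**Proof of Lemma 1.** Until the final step, hidden constants do not depend on $c_0$.

*Step 1: descent.* Write $M_k=g_k+e_k+N_k$, where $N_k=(1-\theta)\sum_{t\le k}\theta^{k-t}\xi_t$. Then $\|N_k\|_{L^2}\le\sigma/\sqrt W$. By smoothness,

$$
\mathbb Ef(X_{k+1})\le\mathbb Ef(X_k)-\frac\alpha La_k^2+\frac\alpha L\mathrm{err}_k,\qquad
\mathrm{err}_k=a_k\|e_k\|_{L^2}+|\mathbb E\langle\mathcal H_kg_k,N_k\rangle|+\frac{u_k^2}{2\alpha}.
$$

Since $L\Delta/(\alpha K)=\nu^2/c_0$, we define

$$
A^2=\frac{\nu^2}{c_0}+\frac1K\sum_{k=1}^K\mathrm{err}_k. \tag{9}
$$

Telescoping and the inequality $\|\nabla f\|^2\le2L(f-\inf f)$ give

$$
a\le A,\qquad \nu\le\sqrt{c_0}A,\qquad \max_{k\le K}\|g_k\|_{L^2}^2\le\Gamma^2:=2\alpha KA^2. \tag{10}
$$

We have $e_1=-\theta g_1$ and $e_k=\theta(e_{k-1}+g_{k-1}-g_k)$. By Young's convolution inequality, the root mean square $e$ of $\|e_k\|_{L^2}$ satisfies $e\le\sqrt{2W}\lambda\sigma+Wu$. Also $u\le\alpha(a+e+\sigma/\sqrt W)$. Since $\lambda W\le1$, it follows that $u\lesssim c_0\lambda(A+\sigma/\sqrt W)$. Hence

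$$
Wu\lesssim c_0A,\qquad e\lesssim\sqrt{c_0}A,\qquad \sigma\sqrt Wu+u^2/\alpha\lesssim c_0A^2. \tag{11}
$$

It remains to bound the middle term of $\mathrm{err}_k$. Write $r=r(k)$, $Z_{s,t}=\sum_{s<i\le t}\xi_i$, and $w_j=(1-\theta)^2\theta^{j-1}$ for $j\ge1$. Comparing coefficients gives

$$
N_k=\sum_{j\ge1}w_jZ_{\max\{k-j,r\},k}+\theta^{k-r}N_r,\qquad
\theta^{k-r}N_r=\sum_{j>k-r}w_jZ_{(k-j)_+,r}. \tag{12}
$$

The moments of a geometric distribution give $\sum_jw_jj^\gamma\lesssim W^{\gamma-1}$ for $0\le\gamma\le2$. Put $U_{k,j}=\sum_{(k-j)_+<t<k}u_t$. Its root mean square over $k$ is at most $ju$, and $\|g_k-g_{s+1}\|_{L^2}\le U_{k,j}$ whenever $(k-j)_+\le s<k$.

*Step 2: noise drawn after the basis was computed.* Fix $j$ and let $s=\max\{k-j,r\}$. We may assume $s<k$. The matrices $P_k,Q_k,g_{s+1}$ are $\mathcal F_s$-measurable, so Lemma 5 gives

$$
\mathbb E_s\|\mathcal H_kg_{s+1}-\mathbb E_s\mathcal H_kg_{s+1}\|^2\le\Omega_{s,k}\,\mathbb E_s\|\mathcal H_kg_{s+1}\|^2 .
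$$

Since $\mathbb E_sZ_{s,k}=0$ and $\mathbb E_s\|Z_{s,k}\|^2\le j\sigma^2$, Cauchy–Schwarz yields

$$
|\mathbb E\langle\mathcal H_kg_k,Z_{s,k}\rangle|\le\sigma\sqrt j\left[U_{k,j}+\sqrt{\mathbb E\Omega_{s,k}}\,(a_k+U_{k,j})\right].
$$

The average of $\mathbb E\Omega_{s,k}$ over $k$ is at most $2\omega j(\sigma^2+a^2)$. Averaging over $k$ and summing with weights $w_j$ bounds this part by a constant times

$$
\sigma\sqrt Wu+\sigma\sqrt\omega\,(\sigma+a)(a+Wu)\lesssim\sqrt{c_0}A^2, \tag{13}
$$

where we used $\sigma\sqrt\omega\le\sqrt{c_0\lambda}$, (10) and (11).

*Step 3: earlier noise.* We bound the average of

$$
O_k:=\theta^{k-r}\mathbb E[p_k\|N_r\|]\le\theta^{k-r}a_k\sigma/\sqrt W. \tag{14}
$$

Terms with $r=0$ vanish. For $r\ge1$, the indices with $r(k)=r$ form a *block* $I=\{r+d,\dots,r+d+T-1\}$. If $T\le W$, (14) bounds the average by $2\sigma\mu a$. Assume from now on that $T>W$.

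Indices with $k-r\ge d+T/2$ contribute at most $4\sigma\mu a$, because $\theta^{T/2}\le2W/T$. A block cut off by the horizon contributes at most $\sigma a/\sqrt K\le\nu a$, by Cauchy–Schwarz in (14).

Each remaining $k$ lies in the first half of a complete block $I$. Set

$$
\ell=\lceil\min\{T/2,1/\lambda\}\rceil,\qquad S_I=\sum_{t\in I}a_t^2,\qquad
\mathcal B_k=\Big\{2\omega\,\mathbb E_k\sum_{t\in I}p_t^2>\tfrac14\Big\}.
$$

By Markov's inequality, $\mathbb P(\mathcal B_k)\le8\omega S_I$. Every $t$ with $k\le t<k+\ell$ belongs to $I$ and uses the same basis as $k$. Outside $\mathcal B_k$ we have $\Omega_{k,t}\le2c_0+1/4\le3/4$, so Lemma 5 gives $\|\mathbb E_k\mathcal H_tg_k\|\ge p_k/4$. Therefore

$$
p_k\le4\,\mathbb E_k\big[p_t+\|g_t-g_k\|\big]+\mathbf 1_{\mathcal B_k}\|g_k\|. \tag{15}
$$

For the last term, expand $N_r$ by (12) and replace $g_k$ by $g_{s+1}$, where $s=(k-j)_+$. Conditioning on $\mathcal F_s$ gives

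$$
\mathbb E\big[\|g_{s+1}\|^2\|Z_{s,r}\|^2\big]\le\Gamma^2\sigma^2(j-k+r).
$$

Since $w_{i+k-r}=\theta^{k-r}w_i$, we obtain

$$
\theta^{k-r}\mathbb E\big[\mathbf 1_{\mathcal B_k}\|g_k\|\|N_r\|\big]
\lesssim\frac{\theta^{k-r}}{\sqrt W}\,\Gamma\sigma\sqrt{\omega S_I}+\sigma\sum_jw_j\sqrt j\,U_{k,j}.
$$

Here $\omega\Gamma^2\sigma^2=2c_0A^2\omega L\Delta/\lambda\le2c_0^2A^2$. Multiply (15) by $\theta^{k-r}\|N_r\|$, take expectations, and average over the $\ell$ values of $t$:

$$
O_k\lesssim\frac{\theta^{k-r}}{\sqrt W}\left[\Big(\frac\sigma{\sqrt\ell}+c_0A\Big)\sqrt{S_I}+\sigma\sum_{t\in I}u_t\right]+\sigma\sum_jw_j\sqrt j\,U_{k,j}.
$$

Within a block, $\sum_k\theta^{k-r}\le\theta^dW$. There are at most $K/T$ complete blocks, so $\sum_I\sqrt{S_I}\le Ka/\sqrt T$. The remaining indices therefore contribute at most a constant times

$$
\theta^d\sqrt{\frac WT}\Big(\frac\sigma{\sqrt\ell}+c_0A\Big)a+\sigma\sqrt Wu\lesssim\sigma\mu A+\nu A+c_0A^2 .
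$$

*Step 4: absorption.* Substituting (10), (11), (13) and Step 3 into (9) gives

$$
A^2\le\nu^2/c_0+C\sqrt{c_0}A^2+C\sigma\mu A .
$$

Fix $c_0$ so that $C\sqrt{c_0}\le1/2$. Then $a\le A\lesssim\nu+\sigma\mu$. ∎

**Proof of Theorem 1.** By unitary invariance and the Schatten–Hölder inequality,

$$
\|g_k\|_*\le\sqrt{\operatorname{tr}B_k}\,\|B_k^{-1/2}P_k^\top g_kQ_k\|.
$$

Cauchy–Schwarz and Lemma 2 give $\mathcal E_K^2\le(\sqrt{2m}\,\sigma/\delta+m+4a^2/\delta^2)\,a^2$. By Lemma 1, $a\lesssim\nu+\sigma\mu\le2\sigma$. The factor in parentheses is therefore $O(m/\tau)$. ∎

## B Proof for the Transverse Drift

**Proof of Lemma 3.** *Step 1: removing the signal.* Let $\hat h_j,\hat h_j'$ be the weights computed from the same noise and angles with $y\equiv0$. Put

$$
\kappa_j=\sin\phi_j\cos\phi_j\,(\hat h_j'-\hat h_j),\qquad \tilde v_j=(1-\beta)\sum_{t\le j}\beta^{j-t}s_t^2 .
$$

Since $\sin^2\phi_t\le1/5$ for every $t$,

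$$
\hat h_j'-\hat h_j\ge(\tilde v_j/5+\varepsilon_0)^{-1/2}-(4\tilde v_j/5+\varepsilon_0)^{-1/2}\ge0. \tag{16}
$$

In particular, $\bar s_{r(j)}\kappa_j\ge0$ on every sample path.

Let $k_0=0$ in Case G. In Case R, let $k_0\le T+d$ be the last index with $r(k_0)<2$. Steps $j\le k_0$ contribute zero to (3) and have $\kappa_j=0$. Define $H_j=0$ for these steps and $H_j=(1-\beta^{j-k_0})^{-1/2}$ afterwards. By (5), $H_j^2\le1+K/(j-k_0)$ for $j>k_0$, so

$$
\sum_{j\le K}H_j\lesssim K,\qquad \sum_{j\le K}H_j^2\lesssim K\ln K,\qquad H_j\lesssim1\ \text{ for }j\ge K/4. \tag{17}
$$

For $j>k_0$, all four weights are at most $3H_j$. In Case G this follows from $\varepsilon_0=2$. In Case R, both rotated coordinates have magnitude at least $1/\sqrt5-b\ge1/3$ after time $k_0$.

By Minkowski's inequality, removing the signal changes $\sqrt{v_j+\varepsilon_0}$ and $\sqrt{v_j'+\varepsilon_0}$ by at most $b/H_j$. Thus $|h_j-\hat h_j|$ and $|h_j'-\hat h_j'|$ are at most $9bH_j$. Since $\|\bar s_j\|_{L^2}\le W^{-1/2}\le1$, summing (3) gives

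$$
x_k/\eta=\sum_{j<k}\bar s_j\kappa_j+E_k,\qquad \|E_k\|_{L^2}\lesssim bK .
$$

Dropping nonnegative terms, we get $x_k/\eta\ge D_k+F_k+E_k$, where

$$
D_k=\sum_{K/4\le j<k}\theta^{j-r(j)}\bar s_{r(j)}\kappa_j,\qquad
F_k=\sum_{j<k}\big(\bar s_j-\theta^{j-r(j)}\bar s_{r(j)}\big)\kappa_j .
$$

*Step 2: the centered part.* We have $F_k=\sum_ts_t\gamma_t$, with

$$
\gamma_t=(1-\theta)\sum_{j:\ r(j)<t\le j<k}\theta^{j-t}\kappa_j .
$$

The coefficient $\kappa_j$ depends only on the magnitudes of the noise and on its signs up to time $r(j)$. Conditionally on all magnitudes, the terms $s_t\gamma_t$ are therefore martingale differences. Hence $\mathbb EF_k=0$. By Young's convolution inequality, (17) and (5),

$$
\mathbb EF_k^2\lesssim\sum_{j\le K}H_j^2\lesssim K\ln K\le\mu^2K^2 .
$$

*Step 3: the drift.* Let $j\ge K/4$ and $r=r(j)$. By (5), $r\ge\max\{W,2\}$ and $1-\beta^j\ge1/5$. Thus $1-\theta^r\in[0.6,1]$, and $z=\sqrt W\bar s_r$ has variance $(1-\theta^{2r})/(1+\theta)\in[0.4,1]$. We claim that $\mathbb E[z\kappa_j]\gtrsim1$.

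In Case R, $\tilde v_j\in[1/5,1]$ and $|\sin\phi_j\cos\phi_j|=2/5$. So $|\kappa_j|\gtrsim1$ by (16), and Khintchine's inequality gives $\mathbb E|z|\gtrsim1$.

In Case G, $\mathbb E\tilde v_j\le1$, and Jensen's inequality gives $\mathbb E\tilde v_j^{-1/4}\le5^{1/4}\mathbb E|s_1|^{-1/2}<\infty$. By Markov's inequality and a union bound, both $\tilde v_j$ and $|z|$ lie in a fixed compact subinterval of $(0,\infty)$ with probability at least $1/2$. On that event, (4) and (16) give $z\kappa_j\gtrsim1$. Elsewhere $z\kappa_j\ge0$, which proves the claim.

For $j\ge d$, the sequence $\theta^{j-r(j)}$ has period $T$ and mean $\theta^dW(1-\theta^T)/T\asymp\mu\sqrt W$. The sum defining $D_k$ has $\Theta(K)$ terms and contains a full period. Together with (17), this yields

$$
\mathbb ED_k\gtrsim\mu K,\qquad \|D_k\|_{L^2}\lesssim\mu K .
$$

For sufficiently small $c_1$, the variable $J=D_k+F_k+E_k$ satisfies the same two bounds. Since $x_k\ge\eta J$, the first assertion follows. The second follows from the Paley–Zygmund inequality $\mathbb P(J\ge\mathbb EJ/2)\ge(\mathbb EJ)^2/(4\mathbb EJ^2)$, which holds for any square-integrable real variable with positive mean. ∎

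## C Proofs for Conda

**Lemma 6.** *Let $t>0$, $|z|\ne t$, $\rho>0$ and $w\in\mathbb C$. Up to signs and zero padding, the leading $2q$ left singular vectors of $([w]\mid\rho Y(t,z))$ are the columns of $[e^{\mathrm i\varphi}]$, where $\varphi=\frac12\arctan\frac{8tz}{3(t^2+z^2)}$.*

*Proof.* Put $u=2tz/(t^2+z^2)\in(-1,1)$. The nonzero block of the left Gram matrix is

$$
|w|^2I+\rho^2(t^2+z^2)\begin{pmatrix}4&2u\\2u&1\end{pmatrix}\otimes\Lambda^2 .
$$

The $2\times2$ matrix has eigenvectors $(\cos\varphi,\sin\varphi)$ and $(-\sin\varphi,\cos\varphi)$, with eigenvalues in $[4,5]$ and $(0,1]$ respectively. The entries of $\Lambda^2$ decrease strictly within $[1,2]$. All $2q$ eigenvalues are therefore positive, distinct and in the stated order. ∎

**Proof of Theorem 2.** Use Case G, the matrices (8), $X_1=0$, and

$$
f(X)=f_0(X)+\frac\rho2\,(1+\langle U,X\rangle)^2 .
$$

The two summands are convex and depend on different blocks. For small $\rho$, the function is $L$-smooth, its initial gap is $\rho/2\le\Delta$, and $\|A\|_F\le\sigma$.

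Fix a noise path with $\sqrt W|\bar s_r|\ne1-\theta^r$ for all $r\ge1$, which holds almost surely, and let $\rho\to0$. Conda acts separately on each column, and its denominators are at least $\delta$. By induction, the second blocks of $G_k$, $M_k$ and $X_k$ are $O(\rho)$ for $k\le K$. Consequently,

$$
M_r=\big(\sigma_0[\bar s_r+\mathrm i\bar y_r]\ \big|\ \rho Y(1-\theta^r+O(\rho),\sqrt W\bar s_r)\big).
$$

By Lemma 6, the angles converge to (4). A second induction shows that the iterates and gradients converge to those of the ideal run on $f_0$. Fatou's lemma and (7) give

$$
\liminf_{\rho\to0}\mathcal E_K\gtrsim m\mu\min\{\sigma_0,L\eta K\}.
$$

Since $m\sigma_0=\sigma\sqrt{\tau m/2}$, a sufficiently small $\rho$ proves the theorem. ∎

**Proof of Theorem 3.** Use Case G and (8), with $\rho=c_2\delta\mu$ for a small absolute constant $c_2$. Since $\mu^2W\le1$, we have $\|A\|_F\le\sigma$. Put $E=b\sigma_0([\mathrm i]\mid0)+\rho U$.

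First run Conda with $G_k=E+s_kA$. By Lemma 6, the first block follows (3) exactly, with $y_k\equiv b$. The increments $\iota_k=\langle E,X_{k+1}-X_k\rangle/\eta$ do not depend on $\eta$ and are bounded in $L^2$. The second block contributes at most $Cq\rho^2(1+\sqrt W|\bar s_k|)/\delta$ in absolute value to $\iota_k$. For each $\beta$, (5) holds for all large $K$, so Lemma 3 gives

$$
\liminf_{K\to\infty}\frac1K\,\mathbb E\sum_{k<K}\iota_k\ge cq\sigma_0b\mu-Cq\rho^2/\delta>0, \tag{18}
$$

provided $c_2$ is small enough.

Extend $(s_k)$ to an i.i.d. sequence on $\mathbb Z$. Define $\tilde\iota_k$ by the same formulas, with all moving averages started in the infinite past, $r(k)=T\lfloor(k-d)/T\rfloor$, and $t=1$ in (4). The angle is Lipschitz in $(t,z)$ for $t\ge1/2$, the denominators are bounded below, and $|s_k|$ grows at most polynomially almost surely. Since initial conditions decay geometrically, $\iota_k-\tilde\iota_k\to0$ almost surely.

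The consecutive $T$-tuples of $\tilde\iota_k$ form a stationary ergodic sequence, being a factor of an i.i.d. sequence. By the ergodic theorem, $K^{-1}\sum_{k<K}\iota_k$ converges almost surely to a constant. Uniform integrability and (18) show that this constant is positive. Thus $S_k=\sum_{j<k}\iota_j$ tends to $+\infty$, and $\inf_kS_k>-\infty$ almost surely.

Finally, we replace the linear objective by one bounded below, as in Wei et al. (2026). Let

$$
f(X)=\Psi(\langle E,X\rangle),\qquad \Psi'(t)=\operatorname{clip}_1\big(1+L(t+1)/\|E\|_F^2\big).
$$

This function is convex and $L$-smooth, attains its minimum, and has gradient $E$ wherever $\langle E,X\rangle\ge-1$. On the event $\{\inf_kS_k\ge-1/\eta\}$, the two runs coincide and $f(X_k)\to+\infty$. The probability of this event tends to one as $\eta\downarrow0$. ∎

## D Proofs for SOAP

**Proof of Theorem 4.** Use Case R, the objective $f_0$ and $X_1=0$. Let $\chi_k$ be further independent uniform signs, and let $\Sigma=\operatorname{diag}(2q,2q-1,\dots,1)$. The oracle is $G_k=(Z_k\mid Y_k)$, where $Z_k=\sigma_0[s_k+\mathrm iy_k]$. For SOAP, take

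$$
Y_1=\rho s_1\Sigma,\qquad
Y_k=\rho^{K+2-k}\chi_k\big[(s_k+\mathrm iy_k)e^{-\mathrm i\varphi_k}\big]\Sigma-\mathbf 1_{\{k=2\}}\beta\rho s_2\Sigma\quad(2\le k\le K).
$$

This oracle is conditionally unbiased. Its squared noise norm is at most $\sigma^2/2+O(\rho^2)\le\sigma^2$ for small $\rho$. We fix the signs and let $\rho\to0$.

*The first two steps.* If $r(1)=0$, the first update is entrywise. Otherwise the two bases diagonalize $G_1$, whose nonzero rows are orthogonal and have distinct norms, so the update rescales these rows. In either case $x_2=0$. Thus $y_1=y_2=0$ exactly.

*The left basis.* Put $v=(1-\beta)\sigma_0^2\sum_{t\le r}\beta^{r-t}(1+y_t^2)$, which is bounded above and away from zero as $\rho\to0$. The nonzero block of $\mathbf L_r$ is

$$
vI+(1-\beta)\rho^2\big((\beta^{r-1}+\mathbf 1_{\{r\ge2\}}\beta^r)\Sigma^2+o(1)\big).
$$

Its ordered eigenvectors converge, up to signs, to the coordinate vectors.

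*The right basis.* Apart from zero padding,

$$
\mathbf R_r=\begin{pmatrix}vI&N\\N^\top&F\end{pmatrix},\qquad
N=(1-\beta)\sum_{t\le r}\beta^{r-t}Z_t^\top Y_t,\qquad F=O(\rho^2).
$$

For $r=1$, $N$ is a multiple of $\Sigma$. For $r\ge2$, the two terms of order $\rho$ cancel exactly, and the term $t=r$ dominates the rest. In both cases $N/\|N\|_F$ converges to a nonzero multiple of $[e^{-\mathrm i\varphi_r}]\Sigma$.

The leading $2q$ eigenvalues $\zeta$ of $\mathbf R_r$ equal $v+o(1)$. A corresponding unit eigenvector $(p,p')$ satisfies

$$
p'=(\zeta I-F)^{-1}N^\top p\to0,\qquad N(\zeta I-F)^{-1}N^\top p=(\zeta-v)p .
$$

Divide the second equation by $\|N\|_F^2$. Every subsequential limit of the vectors $p$ is then an orthonormal eigenbasis of $[e^{-\mathrm i\varphi_r}]\Sigma^2[e^{-\mathrm i\varphi_r}]^\top$ in decreasing order. This matrix has simple spectrum. Hence the leading columns of $Q^{(r)}$ converge, up to signs and padding, to those of $[e^{-\mathrm i\varphi_r}]$.

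*Passing to the limit.* The other columns of both bases are asymptotically orthogonal to the first $2q$ coordinates. The corresponding entries of the rotated momentum tend to zero. So do their contributions to the update, since $\varepsilon>0$. By induction, the iterates converge to the ideal run. There are finitely many sign sequences, so (7) gives the theorem for small $\rho$, with $m\sigma_0=\sigma\sqrt{m/2}$.

For Conda, take instead $Y_k=\rho^{K+2-k}\chi_k[e^{\mathrm i\varphi_k}]\Sigma$. The latest term dominates the second block of $M_r$, and the first block contributes a multiple of the identity to the left Gram matrix. The leading left singular vectors therefore converge, up to signs, to the columns of $[e^{\mathrm i\varphi_r}]$. The same limit argument applies. ∎

## E Proofs for the Exact Rate

**Proof of Lemma 4.** (a) Let $p^2=\min\{L\Delta,\Delta\delta/(2\eta K)\}$, $E=(I_m,0)/\sqrt m$ and $X_1=0$. Take

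$$
f(X)=\Psi(\langle E,X\rangle),\qquad \Psi'(t)=\operatorname{clip}_p\big(p+L(t+\Delta/(2p))\big).
$$

The initial gap is $\Delta/2+p^2/(2L)\le\Delta$. Each step has Frobenius norm at most $\eta p/\delta$, so the total displacement is at most $\Delta/(2p)$. The gradient therefore remains $pE$, and $\mathcal E_K=\sqrt m\,p$.

(b) Let $D=(\operatorname{diag}(\pi_1,\dots,\pi_m),0)$ with $1\ge\pi_1>\dots>\pi_m\ge1/2$. Set

$$
x(X)=\frac{\langle D,X\rangle}{\|D\|_F^2},\qquad f(X)=\|D\|_F^2\,\psi(x(X)),\qquad \psi'(x)=\operatorname{clip}_{b\delta}(Lx),
$$

with $b$ chosen below. Start at zero and use $G_k=\delta(s_k+y_k)D$, where $y_k=\psi'(x_k)/\delta$ and the $s_k$ are independent standard Gaussians. This is a valid instance. Almost surely, both methods use coordinate vectors on the support of $D$, so

$$
x_{k+1}=x_k-\eta(\bar s_k+\bar y_k)\,w(v_k),\qquad
w(v)=\frac{\sum_i\pi_i^2(\pi_i^2v+1)^{-1/2}}{\sum_i\pi_i^2},
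$$

where $v_k$ is the $\beta$-moving average of $(s_k+y_k)^2$. We have $(v+1)^{-1/2}\le w(v)\le1$, and $w$ is 1-Lipschitz as a function of $\sqrt v$.

Let $\ell=\lceil2/\lambda\rceil\in[2W,K/2]$, and let $\tilde v_j$ be as in Appendix B. Since $|\sqrt{v_j}-\sqrt{\tilde v_j}|\le b$, for $k\le K-\ell$ we have

$$
\frac{x_k-x_{k+\ell}}\eta=\sum_ts_t\gamma_t+E_k,\qquad
\gamma_t=(1-\theta)\sum_{j=\max\{k,t\}}^{k+\ell-1}\theta^{j-t}w(\tilde v_j),\qquad \|E_k\|_{L^2}\le2b\ell .
$$

The $\gamma_t$ depend only on the noise magnitudes. Replacing $w$ by one bounds them by deterministic numbers in $[0,1]$ with sum at most $\ell$. Hence $\|\sum_ts_t\gamma_t\|_{L^2}\le\sqrt\ell$.

With probability at least $1/2$, both $|s_t|\ge1/2$ and $\tilde v_j\le10$. So $\mathbb E[|s_t|w(\tilde v_j)]\gtrsim1$. Since $\ell/2\ge W$, this gives $\mathbb E[|s_t|\gamma_t]\gtrsim1$ for $k\le t\le k+\ell/2$. Khintchine's inequality, applied conditionally on the magnitudes, and Jensen's inequality yield

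$$
\mathbb E\Big|\sum_ts_t\gamma_t\Big|\gtrsim\Big(\sum_t\big(\mathbb E[|s_t|\gamma_t]\big)^2\Big)^{1/2}\gtrsim\sqrt\ell .
$$

Choose $b$ to be a small constant times $\ell^{-1/2}$. By Paley–Zygmund, $|x_k-x_{k+\ell}|\gtrsim\eta\sqrt\ell$ with probability at least $c$. Thus

$$
\mathbb E|\psi'(x_k)|+\mathbb E|\psi'(x_{k+\ell})|\gtrsim\min\{b\delta,L\eta\sqrt\ell\}\gtrsim\delta\sqrt\lambda .
$$

Summing over $k$ and using $\|D\|_*\ge m/2$ gives $\mathcal E_K\gtrsim m\delta\sqrt\lambda=\sqrt{\tau m}\,\nu$. ∎

**Proof of Theorem 5.** *Upper bound.* Theorem 1 gives the bound $C\sqrt{m/\tau}\,(\nu+\sigma\mu)$. In addition,

$$
\|X_{k+1}-X_k\|_{L^2}\le\frac\eta\delta\Big(\sigma+\max_{t\le k}\|\nabla f(X_t)\|_{L^2}\Big).
$$

Letting $\eta\to0$ therefore gives $\mathcal E_K\le\sqrt{2mL\Delta}+o(1)$ uniformly over instances. The smaller of these two bounds is $O(\mathcal R/\sqrt\tau)$.

*Lower bound.* Fix $\eta$. If $L\eta\ge\lambda\delta$, Lemma 4(b) gives an instance with $\mathcal E_K\gtrsim\sqrt{\tau m}\,\nu$. Otherwise Lemma 4(a) does, because $\Delta\delta/(\eta K)\ge\nu^2$ and $L\Delta=K\lambda\nu^2\ge\nu^2$. This completes the proof when $\mu^2\le\lambda$.

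Suppose that $\mu^2>\lambda$. From $\mu^2\le W/T^2$ and $W\le1/\lambda$ we get $T\le1/\lambda$. For $d\ge1$, the bound $\mu^2\le e^{-2d/W}/W\le1/(2d)$ gives $d\le1/(2\lambda)$. Hence $16(T+d+W)\le40/\lambda\le K$ and $K\mu^2\ge\ln K$, so (5) holds.

If $L\eta K\le\delta$, Lemma 4(a) gives $\mathcal E_K\gtrsim\sqrt{mL\Delta}$. If $L\eta K>\delta$, Theorem 2 for Conda and Theorem 4 for SOAP give $\mathcal E_K\gtrsim\sqrt{\tau m}\,\sigma\mu$. Together with the bound $\sqrt{\tau m}\,\nu$, this shows that $\sup\mathcal E_K\gtrsim\sqrt\tau\,\mathcal R$ for every $\eta$. Every instance used for Conda is convex and has additive i.i.d. Gaussian noise, possibly with zero covariance. ∎
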